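# Ordinal-Poisson Causal Discovery with Unknown Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shaska, Mitra, Wang and Johnson proved that an edge between one ordinal and one Poisson variable can be oriented from observational data, given an analytic link and outside a null set of parameters. Later work removed the null set for the logit link. This paper treats graphs of any size in which every link is unknown and merely strictly increasing. We prove that the parents, children and rate function of each Poisson node are identifiable at every parameter value, provided the graph has no directed path of the form binary → Poisson → binary. Neither faithfulness nor knowledge of the skeleton is assumed. The excluded path admits a counterexample, and for graphs without it we determine exactly which Markov equivalent graphs can share a distribution. Even when the ordinal mechanisms and the rates are arbitrary, a rate is identifiable for all but a discrete set of values of its scale. We also give a consistent estimator that fits no ordinal link.**

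***Index Terms*—causal discovery, identifiability, ordinal data, count data**

## I. Introduction

A causal directed acyclic graph (DAG) predicts how a system responds to interventions [1]. Observational data generally determine such a graph at best up to Markov equivalence, so further conclusions require restrictions on the mechanisms [2]. Suitable restrictions are known for ordinal variables [3] and for counts [4], [5]. Many datasets contain both, as when conservation status is recorded alongside the number of zoonotic viruses in a species [6].

Shaska *et al.* [7] introduced a model for this mixed setting. For two nodes, at least three ordinal levels, and a given analytic link, they showed that the non-identifiable parameters form a Lebesgue null set. They conjectured an extension to larger graphs. Mishra *et al.* [8] treated further exponential families. The closest result to ours is that of Mishra and Mitra [9], who orient every edge between an ordinal node and an exponential-family node of a given skeleton, at every parameter value. Their main theorem assumes the ordered logit link, at least three levels, and a known monotone function of a linear predictor for the natural parameter. They also allow general exponential families and arbitrary root distributions, whereas we keep the Poisson roots of [7].

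Other related work puts exponential-family conditionals at all non-root nodes [10], [11], or studies threshold models for one continuous and one discrete variable [12]. Polinelli *et al.* [13] identify the parents of a generalized linear node by its dispersion, outside a null set of distributions of the other variables.

An ordinal link is the distribution function of an unobserved noise term, and is rarely known in practice. We therefore ask what can be identified when competing explanations may use different links at every node. We obtain four results.

1) With unknown links at both types of node, the presence and direction of every edge with a Poisson endpoint are identifiable at every parameter value, provided no Poisson node has both a binary parent and a binary child (Theorem 2). This proves the conjecture of [7] for these edges, without the null set or analyticity. For ordinal-Poisson models, it removes the known links and the given skeleton of [9], and weakens the requirement of three levels.

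2) When there are no binary nodes, much less structure is needed to identify the rates. The true rates may be arbitrary functions, and the competing model may have arbitrary ordinal mechanisms (Theorem 1). This leads to an estimator that uses no ordinal link (Proposition 1).

3) We characterize the Markov equivalent graphs that can share a distribution under unknown links (Theorem 3), and show by example that our hypotheses cannot be dropped.

4) With no structure on the ordinal nodes or the rates, identifiability of a rate fails only on a discrete set of values of one scalar (Theorem 4).

Section II describes the model and Section III states the theorems. Section IV gives the estimator, Section V the counterexamples, and Section VI concludes. Proofs are in the Appendix.

*Notation:* Vectors of parent values and coefficients are bold, and $x_A$ is the restriction of $x$ to a set of nodes $A$. We write $\sigma(t)=1/(1+e^{-t})$ and $\mathrm{Poi}(j;\mu)=\mu^je^{-\mu}/j!$. Primes mark objects of a competing model.

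## II. Problem Setup

The nodes $\{1,\dots,d\}$ are divided into a known set $\mathcal Q$ of Poisson nodes and a set $\mathcal O$ of ordinal nodes. A *model* $\mathcal M$ consists of a DAG $\mathcal G$ and strictly positive conditional mass functions $f_v(x)$ of each node given its parents.

- *Ordinal:* node $k\in\mathcal O$ takes values in $\{1,\dots,L_k\}$, with $L_k\ge2$. It is *binary* if $L_k=2$. For now, $f_k$ is arbitrary.
- *Poisson:* node $i\in\mathcal Q$ takes values in $\{0,1,\dots\}$, and $f_i(x)=\mathrm{Poi}(x_i;\mu_i(x))$. The *rate* $\mu_i$ is any positive function of the parents of $i$, and is constant at a root.

The joint distribution is
$$\mathbb P(X=x)=\prod_{v=1}^d f_v(x).\tag{1}$$

**Definition 1.** *Two models are equivalent if they have the same joint distribution.*

We regard each rate as a function of the whole configuration $x$, so that rates from different graphs can be compared. If the rates are identified, so is the effect of intervening on any set $I\subseteq\mathcal Q$, since the interventional distribution is (1) divided by $\prod_{i\in I}f_i$.

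For $d=2$, the overdispersion argument of [4] already orients an ordinal-Poisson edge: a Poisson root has variance equal to its mean, while a nontrivial Poisson mixture does not. In larger graphs, a node can be conditionally Poisson given two different sets of nodes with different rates. This is the possibility we must exclude.

## III. Main Results

### A. Definitions

A *link* is a strictly increasing function $F:\mathbb R\to(0,1)$ with limits $0$ and $1$. It need not be continuous. An ordinal node $k$ with parent values $\boldsymbol p$ follows a cumulative link model if
$$\mathbb P(X_k\le l\mid\boldsymbol p)=F_k\big(\theta_{k,l}-h_k(\boldsymbol p)\big),\qquad 1\le l<L_k,\tag{2}$$
where $F_k$ is a link and $\theta_{k,1}<\dots<\theta_{k,L_k-1}$.

**Definition 2.** *A model is a threshold model if each ordinal node with a Poisson parent satisfies (2) and one of the following:*

- *(T1) $F_k$ is arbitrary, and $h_k(\boldsymbol p)=\boldsymbol\beta_k^\top\boldsymbol p$ with all entries of $\boldsymbol\beta_k$ nonzero.*
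- *(T2) $h_k$ is arbitrary, and the ratios $F_k(t+1)/F_k(t)$ and $(1-F_k(t))/(1-F_k(t+1))$ are bounded in $t$.*

The logistic, Laplace and Student links satisfy the condition in (T2).

**Definition 3.** *A model is monotone if, for every edge $k\to i$ with $k\in\mathcal O$ and $i\in\mathcal Q$, the rate $\mu_i$ is either everywhere strictly increasing or everywhere strictly decreasing in $x_k$.*

**Definition 4.** *A model is an index model if every non-root ordinal node satisfies (2) and (T1), and every rate has the form $\mu_i=g_i(\boldsymbol\alpha_i^\top\boldsymbol p)$. Here $g_i:\mathbb R\to(0,\infty)$ is strictly increasing and all entries of $\boldsymbol\alpha_i$ are nonzero.*

Every index model is a monotone threshold model. The model of [7] is the case of a fixed analytic $F_k$ and log-linear rates. Below, all $F_k$ and $g_i$ are unknown, and may differ between nodes and between models.

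### B. Identifiability at Every Parameter Value

**Theorem 1.** *Let a threshold model $\mathcal M$ be equivalent to a monotone model $\mathcal M'$. Suppose there is no binary node $k$ and Poisson node $i$ with $i\to k$ in $\mathcal G$ and $k\to i$ in $\mathcal G'$. Then $\mu_i=\mu_i'$ for every $i\in\mathcal Q$.*

*Proof.* See Appendix VII-B. □

The proof compares how quickly the levels of an ordinal node become rare as a count grows. If the node is a parent of the count, the geometric decay rates of its levels are strictly monotone. If it is a child, a middle level must decay at least as fast as both extreme levels. A cancellation argument isolates an edge to which this comparison applies.

For index models we can recover edges as well, under a condition on the true model alone.

**Theorem 2.** *Let $\mathcal M$ be an index model satisfying at least one of the following:*

- *(a) $\mathcal G$ has no path $k\to i\to k'$ with $k,k'$ binary and $i$ Poisson.*
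- *(b) Every binary child $k$ of a Poisson node has $F_k(-t)+1-F_k(t)=o(e^{-ct})$ as $t\to\infty$, for every $c>0$.*

*Then every equivalent index model has the same rate, the same parents and the same children at each Poisson node. If no two ordinal nodes are adjacent in $\mathcal G$, it has the same graph.*

*Proof.* See Appendix VII-C. □

Condition (b) covers probit models on every graph. Condition (a) is exact once coefficients are allowed to vanish: the conclusion holds for all index models on $\mathcal G$ and its spanning subgraphs if and only if (a) holds. For necessity, place Example 1 of Section V on the offending path and delete the other edges.

### C. The Remaining Ambiguity

Two DAGs are Markov equivalent when they have the same skeleton and v-structures. Let $[\mathcal G]$ be the set of DAGs that are Markov equivalent to $\mathcal G$ and have the same parents at every Poisson node. This is the interventional equivalence class of [14] for observational data together with one intervention on each Poisson node.

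**Theorem 3.** *For every DAG $\mathcal G$, there is one distribution that is generated by an index model on each member of $[\mathcal G]$. These models can be taken to have log-linear rates and analytic links with positive derivative.*

*Proof.* See Appendix VII-D. □

Theorems 2 and 3 together give a characterization.

**Corollary 1.** *Let $\mathcal G$ satisfy (a), and let $\mathcal G'$ be Markov equivalent to $\mathcal G$. Some index model on $\mathcal G$ is equivalent to some index model on $\mathcal G'$ if and only if $\mathcal G'\in[\mathcal G]$.*

### D. Arbitrary Mechanisms

Finally, we drop all the restrictions of Definitions 2–4.

**Theorem 4.** *Let $\mathcal M$ be any model and let $i\in\mathcal Q$. Form $\mathcal M_\lambda$ by replacing $\mu_i$ with $\lambda\mu_i$. There is a set $E\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that for $\lambda\notin E$ every model equivalent to $\mathcal M_\lambda$ has rate $\lambda\mu_i$ at node $i$. If $\mu_i$ takes finitely many values, $E$ can be taken finite.*

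*Proof.* See Appendix VII-E. □

Thus the generic identifiability in [7] needs no link, no ordering of levels, and no restriction on $d$ or $L_k$. Unlike in [13], all other mechanisms are fixed arbitrarily, and only the intercept of one log-rate varies.

## IV. Algorithm for Discovery with Unknown Links

Theorem 1 allows the competing ordinal mechanisms to be arbitrary, so an estimator need only check the Poisson nodes. For a DAG $\mathcal H$, let $A_i$ be the parents of $i$ and $N_i$ its non-descendants, excluding $i$. Define
$$D(\mathcal H;\mathbb P)=\max_{i\in\mathcal Q}\ \inf_{a,\boldsymbol\alpha}\ \sup_{j,s}\Big|\mathbb P(X_i=j,X_{N_i}=s)-\mathbb P(X_{N_i}=s)\,\mathrm{Poi}\big(j;e^{a+\boldsymbol\alpha^\top s_{A_i}}\big)\Big|.$$
Given the empirical distribution $\hat{\mathbb P}_n$ of $n$ independent observations, choose
$$\hat{\mathcal G}\in\arg\min_{\mathcal H}\Big\{D(\mathcal H;\hat{\mathbb P}_n)+\tau\sum_{i\in\mathcal Q}|A_i|\Big\}.\tag{3}$$

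**Proposition 1.** *Suppose the data come from a threshold model in which no Poisson node has a binary child, and each $\log\mu_i$ is affine with a nonzero coefficient for every parent. Let $m$ be the number of edges into Poisson nodes. Let $\Delta$ be the least positive value of $D(\cdot\,;\mathbb P)$, or $\infty$ if there is none.*

*If $0<\tau\le\Delta/(m+1)$, then $\hat{\mathcal G}$ has the true parents at every Poisson node with probability at least $1-2^{d+1}e^{-n\tau^2/50}$. In particular, $\tau=n^{-1/4}$ recovers these parent sets for all large $n$, almost surely.*

*Proof.* See Appendix VII-F. □

This is a statistical guarantee. We make no claim that (3) can be computed efficiently.

## V. Three-Node Counterexamples

Consider a mediator $X_1\to X_2\to X_3$, where $X_2$ is Poisson and $X_1,X_3$ have $L$ levels. Given positive numbers $u_1,\dots,u_L$, not all equal, set
$$\mathbb P(X_1=l)\propto e^{u_l},\qquad \mu_2=u_{x_1},\qquad \mathbb P(X_3=l\mid X_2=j)=\frac{u_l^j}{\sum_r u_r^j}.$$
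The probability of $(l,j,l')$ is proportional to $u_l^ju_{l'}^j/(j!\sum_ru_r^j)$, which is symmetric in $l$ and $l'$. This is the familiar reversibility of a two-stage Gibbs sampler. The mirror-image model on $X_3\to X_2\to X_1$ is therefore equivalent, and has the different rate $u_{x_3}$.

*Example 1 (binary path).* Take $L=2$ and $u_l=e^{\alpha l}$ with $\alpha\ne0$. Then $\mathbb P(X_3=1\mid X_2=j)=\sigma(-\alpha j)$. Both models have logit links and log-linear rates, so the conditions on binary nodes in Theorems 1 and 2 cannot be dropped. A related two-node converse, with an unrestricted root distribution, appears in [9].

*Example 2 (weak monotonicity).* Take $L=3$ and $u=(1,1,5)$. The cumulative log-odds of $X_3$ are $-\log(1+5^j)$ and $\log2-j\log5$. Assign these values to the points $-j$ and $\tfrac12-j$, respectively. Consecutive points are $\tfrac12$ apart, and the increments of the values lie in $[\log\tfrac54,\log4]$. Lemma 2 below gives an analytic link for which (T1) holds with $\theta=(0,\tfrac12)$ and $\beta=1$. Hence Theorem 1 fails under weak monotonicity, even if both models use the same analytic link.

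*Example 3 (link and predictor both arbitrary).* Take $L=3$ and $u_l=2^l$. The cumulative probabilities of $X_3$, with $j$ replaced by a real variable, are decreasing homeomorphisms $c_1<c_2$ from $\mathbb R$ onto $(0,1)$. Thus $\phi=c_2\circ c_1^{-1}$ is an increasing homeomorphism of $(0,1)$ with $\phi(q)>q$.

Let $F$ increase linearly from $\tfrac12$ to $\phi(\tfrac12)$ on $[0,1]$, and extend it by $F(t+1)=\phi(F(t))$. Since $\phi$ has no fixed point, $F$ is a link. Then (2) holds with $\theta=(0,1)$ and $h(j)=-F^{-1}(c_1(j))$. So Definition 2 can leave either the link or the predictor unrestricted, but not both.

## VI. Conclusions

In an ordinal-Poisson index model without a binary–Poisson–binary path, the observational distribution determines all edges at Poisson nodes and the effects of intervening on them. This holds for every parameter value and requires no knowledge of the links. Within a Markov equivalence class, no sharper guarantee is possible for unknown links. We have not addressed the additional orientations between ordinal nodes that a known link may provide.

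## VII. Appendix

### A. Two Lemmas

**Lemma 1.** *Let $\omega$ range over a nonempty countable set, with $w_\omega>0$, $\sum_\omega w_\omega<\infty$, $u_\omega>0$ and $s_\omega\in\mathbb R$. Let $F$ be a link, $\beta>0$, $B\ge0$ and $L\ge3$. Suppose numbers $r_l(j,\omega)\in[0,1]$ satisfy, for all integers $j\ge0$,*
$$\begin{aligned}r_1(j,\omega)&\ge F(-B-s_\omega-\beta j),\\ r_2(j,\omega)&\le F(B-s_\omega-\beta j),\\ r_L(j,\omega)&\ge1-F(B-s_\omega).\end{aligned}\tag{4}$$
*Put $m_l(j)=\sum_\omega w_\omega u_\omega^j\,r_l(j,\omega)$. If $m_l(j)^{1/j}\to\rho_l<\infty$ for $l=1,2,L$, then $\rho_2\le\min(\rho_1,\rho_L)$.*

*Proof.* Keeping one term of $m_L(j)$ and using the third bound gives $u_\omega\le\rho_L$ for every $\omega$. Hence $m_2(j)\le\rho_L^j\sum_\omega w_\omega$, and $\rho_2\le\rho_L$.

Choose an integer $b\ge2B/\beta$. The first two bounds give $r_2(j+b,\omega)\le r_1(j,\omega)$. Therefore $m_2(j+b)\le\rho_L^b\,m_1(j)$, and $\rho_2\le\rho_1$. □

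**Lemma 2.** *Let the points of $T\subset\mathbb R$ be at mutual distance at least $\delta>0$. Suppose all difference quotients of $\varphi:T\to\mathbb R$ lie in $[c,C]$, with $c>0$. Then there is an analytic link $F$ with positive derivative such that $F=\sigma\circ\varphi$ on $T$.*

*Proof.* Extend $\varphi$ piecewise linearly to $\mathbb R$, with slopes in $[c,C]$. Convolution with a narrow centered Gaussian gives an analytic $\varphi_0$ with $\varphi_0'\ge c$. The errors $e_t=\varphi(t)-\varphi_0(t)$, $t\in T$, can be made uniformly as small as we wish.

Fix $\kappa$, depending only on $\delta$, such that $\sum_{t'\in T\setminus\{t\}}e^{-\kappa(t-t')^2}\le\frac12$ for all $t\in T$. A Neumann series gives coefficients with $\|a\|_\infty\le2\|e\|_\infty$ such that
$$\psi(x)=\sum_{t\in T}a_te^{-\kappa(x-t)^2}$$
satisfies $\psi(t)=e_t$ on $T$. This function is entire, and $|\psi'|$ is bounded on $\mathbb R$ by a constant depending only on $\delta$ times $\|e\|_\infty$. Make this bound at most $c/2$, and take $F=\sigma\circ(\varphi_0+\psi)$. □

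### B. Proof of Theorem 1

Suppose that $R=\{v\in\mathcal Q:\mu_v\ne\mu_v'\}$ is nonempty. We will find a pair of nodes of the excluded kind.

*Step 1: reduction.* Let $i$ be the last element of $R$ in a topological order of $\mathcal G$, and choose $x^*$ with $\mu_i(x^*)\ne\mu_i'(x^*)$. The factors of the nodes in $\mathcal Q\setminus R$ agree in the two products (1). Cancel them, and fix those coordinates at their values in $x^*$.

This leaves two equivalent models on the subgraphs induced by $\mathcal O\cup R$. The properties in Definitions 2–4 are preserved, since constants can be absorbed into the thresholds and the functions $g_v$. Writing $\mu=\mu_i$ and $\mu'=\mu_i'$, we may therefore assume that
$$\mu\ne\mu',\quad\text{and no other Poisson node is a descendant of }i\text{ in }\mathcal G.\tag{5}$$
We have $\mathbb Ee^{-\mu}=\mathbb P(X_i=0)=\mathbb Ee^{-\mu'}$, and every configuration has positive probability. Consequently,
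$$\text{neither }\mu\le\mu'\text{ nor }\mu'\le\mu\text{ holds everywhere.}\tag{6}$$
Call a node $k$ *reversed* if $i\to k$ in $\mathcal G$ and $k\to i$ in $\mathcal G'$. By (5), such a node is ordinal.

*Step 2: a reversed node exists.* Suppose not. Let $C$ be the children of $i$ in $\mathcal G$, all of which are ordinal. Fix the values $s$ of all nodes outside $C\cup\{i\}$. These values determine both $\mu$ and $\mu'$. Let $p(j,s)$ be the probability of these values together with $X_i=j$.

In $\mathcal M$, the factors $f_v$ with $v\notin C\cup\{i\}$ do not depend on $j$. Their product has a positive minimum over the finitely many values of $x_C$. Summing in reverse topological order gives $\sum_{x_C}\prod_{k\in C}f_k=1$. Hence $p(j,s)\ge c(s)\,\mathrm{Poi}(j;\mu(s))$ for some $c(s)>0$.

In $\mathcal M'$, the event in question specifies all parents of $i$, so $p(j,s)\le\mathrm{Poi}(j;\mu'(s))$. Letting $j\to\infty$ gives $\mu(s)\le\mu'(s)$ for every $s$, contrary to (6).

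*Step 3: every reversed node is binary.* Suppose $k$ is reversed and $L=L_k\ge3$. In case (T1), we may assume that the coefficient $\beta$ of $x_i$ in $h_k$ is positive. Indeed, reversing the order of the levels of $k$ negates $h_k$ and replaces $F_k(t)$ by the link $1-F_k(-t)$.

Let $Z$ be the vector of Poisson parents of $i$ in $\mathcal G'$, possibly empty. Fix a value $z$ and put
$$m_l(j)=j!\,\mathbb P(X_i=j,\ X_k=l,\ Z=z).$$
In $\mathcal M'$, this is a finite sum of terms $\mu'(y,z)^j$ with positive coefficients independent of $j$. Here $y$ ranges over the values of the ordinal parents of $i$ with $y_k=l$. Thus
$$m_l(j)^{1/j}\to\rho_l=\max_{y:\,y_k=l}\mu'(y,z).$$
Since $\mathcal M'$ is monotone, $\rho_l$ is strictly monotone in $l$. In particular,
$$\rho_2>\min(\rho_1,\rho_L).\tag{7}$$

Now compute in $\mathcal M$. Let $N$ be the non-descendants of $i$, excluding $i$. By (5), $N$ contains all other Poisson nodes. Summing over the values $\omega$ of $X_N$ with $Z=z$ gives
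$$m_l(j)=\sum_\omega\mathbb P(X_N=\omega)\,e^{-\mu(\omega)}\mu(\omega)^j\,r_l(j,\omega),\tag{8}$$
where $r_l(j,\omega)=\mathbb P(X_k=l\mid X_i=j,X_N=\omega)$. No node of $N\cup\{i\}$ descends from $k$. Hence $r_l(j,\omega)$ is an average of $\mathbb P(X_k=l\mid\boldsymbol p)$ over values of the ordinal parents of $k$, with weights independent of $l$.

In case (T1), let $s_\omega$ be the contribution to $h_k$ of the Poisson parents other than $i$. Let $B$ bound the absolute difference between any threshold and any contribution of the ordinal parents. Then (2) gives (4), and Lemma 1 contradicts (7).

In case (T2), iterating the ratio bounds gives a constant $C_0$ such that, for all $\boldsymbol p$,
$$\begin{aligned}\mathbb P(X_k=2\mid\boldsymbol p)&\le F_k(\theta_{k,2}-h_k(\boldsymbol p))\le C_0\,\mathbb P(X_k=1\mid\boldsymbol p),\\ \mathbb P(X_k=2\mid\boldsymbol p)&\le1-F_k(\theta_{k,1}-h_k(\boldsymbol p))\le C_0\,\mathbb P(X_k=L\mid\boldsymbol p).\end{aligned}$$
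By (8), $m_2(j)\le C_0\min(m_1(j),m_L(j))$, again contradicting (7).

Steps 2 and 3 produce a reversed binary node, which the hypothesis excludes. □

*Remark.* The same proof covers any known power-series family $b_i(j)\mu^j/Z_i(\mu)$ with $b_i(0)=1$ and $b_i(j)>0$ for all $j$, such as the negative binomial with known size. Replace $j!$ by $1/b_i(j)$, and $e^{-\mu}$ by $1/Z_i(\mu)$, which is also strictly decreasing and at most $1$.

### C. Proof of Theorem 2

Let $\mathcal M'$ be an equivalent index model, and suppose some rate differs. The reduction in Appendix VII-B preserves (a) and (b). By the three steps there, we may assume (5) and (6), and that $i$ has a reversed binary child $k_0$. Again let $Z$ be the Poisson parents of $i$ in $\mathcal G'$, and fix any value $z$.

*Step 1: the two rates have the same range.* The nodes of $Z$ are non-descendants of $i$ in both graphs. For $0<t<1$, therefore,
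$$\mathbb E[e^{-t\mu}\mid Z=z]=\mathbb E[(1-t)^{X_i}\mid Z=z]=\mathbb E[e^{-t\mu'}\mid Z=z].$$
By analyticity and uniqueness of Laplace transforms, $\mu$ and $\mu'$ have the same conditional law. This is the classical identifiability of Poisson mixtures [15].

Given $Z=z$, the rate $\mu'$ takes finitely many values, and hence so does $\mu$. A Poisson parent of $i$ in $\mathcal G$ lying outside $Z$ would give $\mu$ infinitely many values, so there is none. Both rates are thus functions of $z$ and the vector $y$ of all ordinal values. We write them as $\mu(y)$ and $\mu'(y)$, and let $\mu^*$ be their common maximum.

*Step 2: removing the other Poisson factors.* Set $X_i=j$, $Z=z$, and every other Poisson node equal to $1$. Let $p(j,y)$ be the joint probability, and put
$$K_j(y)=\prod_{k\in\mathcal O}f_k,\qquad K_j'(y)=\prod_{k\in\mathcal O}f_k'.$$
Both are mass functions in $y$. Let $C$ and $C'$ be the ordinal children of $i$ in the two graphs. As in Step 2 of Appendix VII-B, there is $c>0$ such that, for all $j$ and all values of the unsummed coordinates,
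$$\sum_{y_C}K_j(y)\ge c,\qquad\sum_{y_{C'}}K_j'(y)\ge c.\tag{9}$$

Write $\asymp$ for equality up to a factor bounded above and away from zero, uniformly in $j$ and $y$. Poisson factors that do not involve $j$ are $\asymp1$. Hence
$$\mu(y)^jK_j(y)\asymp j!\,p(j,y)\asymp\mu'(y)^jK_j'(y)H_j(y),\tag{10}$$
where $H_j(y)=\prod_v\mu_v'e^{-\mu_v'}$ and $v$ ranges over the Poisson children of $i$ in $\mathcal G'$.

Sum (10) over $y$. By (9), the left sum is at least $c(\mu^*)^j$. The right sum is at most $(\mu^*)^j\max_yH_j(y)$. So $\max_yH_j(y)$ is bounded away from zero.

Each $\mu_v'$ has the form $g_v'(\alpha j+b(y))$ with $\alpha\ne0$. As $j\to\infty$, it has a limit in $[0,\infty]$ that does not depend on $y$. A limit of $0$ or $\infty$ would force $H_j(y)\to0$ for every $y$. All these limits are therefore finite and positive, so $H_j\asymp1$ and
$$\mu(y)^jK_j(y)\asymp\mu'(y)^jK_j'(y).\tag{11}$$

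*Step 3: contradiction under (b).* Let $l_0$ be the level of $k_0$ whose probability under $K_j$ tends to zero. Sum (11) over $y$ with $y_{k_0}=l_0$. By (b), the left sum decays faster than every geometric sequence. Since $k_0\notin C'$, (9) bounds the right sum below by $c(\min_y\mu'(y))^j$. This is a contradiction.

*Step 4: contradiction under (a).* Since $i$ has a binary child in $\mathcal G$, it has no binary parent there. Suppose some $k\in C'$ is a parent of $i$ in $\mathcal G$. Then $L_k\ge3$. After reversing its levels if necessary, the coefficient of $x_i$ in $h_k'$ is positive. Put
$$m_l(j)=\sum_{y:\,y_k=l}\mu'(y)^jK_j'(y).$$
Since $k\notin C$, (9) and (11) give $m_l(j)^{1/j}\to\max_{y:\,y_k=l}\mu(y)$. These limits are strictly monotone in $l$.

Let $\omega$ range over the values of the ordinal parents of $i$ in $\mathcal G'$. These nodes do not descend from $i$, so their law $(w_\omega)$ under $K_j'$ does not depend on $j$. Therefore
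$$m_l(j)=\sum_\omega w_\omega\,\mu'(\omega)^j\,r_l(j,\omega),$$
where $r_l(j,\omega)$ is the conditional probability of $X_k=l$ under $K_j'$. These nodes do not descend from $k$ either. So $r_l$ is an average of $f_k'$ over the ordinal parents of $k$, and it satisfies (4) with link $F_k'$ and constant $s_\omega$. Lemma 1 contradicts the strict monotonicity of the limits.

It follows that neither $\mu$ nor $\mu'$ depends on $y_{C'}$. Sum (11) over $y_{C'}$, use (9) and $K_j\le1$, and let $j\to\infty$. This gives $\mu'(y)\le\mu(y)$ for all $y$. Since $z$ was arbitrary, (6) is contradicted. Hence all rates of the original models agree.

*Step 5: recovering the edges.* In an index model, the parents of a Poisson node are exactly the coordinates on which its rate depends. So the parent sets agree.

Dividing (1) by all Poisson factors shows that $K(y\mid x_{\mathcal Q})=\prod_{k\in\mathcal O}f_k$ is common to both models. For any $i\in\mathcal Q$, let $x_i\to\infty$ with the other counts fixed. If $k\in\mathcal O$ is a child of $i$, then $K(X_k=1\mid x_{\mathcal Q})$ tends to $0$ or $1$. Otherwise it is an average of finitely many fixed numbers in $(0,1)$, and stays away from both. So the ordinal children agree. The Poisson children are already determined by the parent sets.

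Finally, suppose $\mathcal G$ has no edge between ordinal nodes. Then $K(\cdot\mid x_{\mathcal Q})$ is a product distribution. Each $f_k'$ is its conditional law of $X_k$ given the ordinal parents of $k$ in $\mathcal G'$, and so does not depend on them. By (T1) there are no such parents, and $\mathcal G'=\mathcal G$. □

### D. Proof of Theorem 3

*Step 1: the structure of $[\mathcal G]$.* Give each Poisson node two new parents that have no other neighbors. The resulting v-structures fix the parent set of that node. Hence the Markov equivalence class of the enlarged graph consists exactly of the enlarged members of $[\mathcal G]$.

The essential graph of a class leaves an edge undirected exactly when both orientations occur in the class. By [16, Theorem 4.1], it has no partially directed cycle and no induced subgraph $a\to b-c$. Delete the new nodes, and consider the connected components of the undirected edges. These facts imply the following.

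- Each Poisson node is a component by itself, and the components can be ordered topologically.
- All nodes of a component $T$ have the same set $Z_T$ of parents outside $T$, in every member of $[\mathcal G]$.
- Every edge inside $T$ is undirected, so no member of $[\mathcal G]$ has a v-structure inside $T$.

*Step 2: the distribution.* Give each Poisson node the exponential of the sum of its parents as its rate. For an ordinal component $T$, put $s=\sum_{v\in Z_T}x_v$. Let $\mathbb P_s$ make the nodes of $T$ independent, with
$$\mathbb P_s(X_k\le l)=\sigma(l/L_k-s),\qquad 1\le l<L_k.$$
Choose weights $w_{ab}$ on the edges of $T$ that are linearly independent over the rationals, and put $H=\sum w_{ab}x_ax_b$. Define
$$\mathbb P(x_T\mid x_{Z_T})\propto\mathbb P_s(x_T)\,e^{\varepsilon H(x_T)},\tag{12}$$
and multiply the conditional laws of all components.

Fix $\mathcal G'\in[\mathcal G]$. The law (12) is a product of functions on cliques of $T$. The neighbors in $T$ of the topologically last node are its parents, and they form a clique. The conditional law of that node therefore depends only on those parents and $s$, and summing it out preserves the product form. By induction, (12) factorizes according to $\mathcal G'$.

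*Step 3: the links.* Let $k\in T$, let $y$ be the values of its parents inside $T$, and put $W(y)=\sum_aw_{ka}y_a$. The function $W$ is injective on a finite set. Let $\Lambda(l,s,y)$ be the log-odds of $X_k\le l$ given $y$ under (12). Then
$$\Lambda=l/L_k-s+\log\mathbb E_s[e^{\varepsilon H}\mid X_k\le l,y]-\log\mathbb E_s[e^{\varepsilon H}\mid X_k>l,y].$$
Since $H$ is bounded and $\mathbb P_s$ is a product law, expansion in $\varepsilon$ gives
$$\Lambda=l/L_k-s-\varepsilon\gamma_{l,s}\big(W(y)+b_s\big)+O(\varepsilon^2),$$
uniformly in $l,s,y$. Here
$$\gamma_{l,s}=\mathbb E_s[X_k\mid X_k>l]-\mathbb E_s[X_k\mid X_k\le l]\in[1,L_k-1],$$
and $b_s=\sum_bw_{kb}\mathbb E_sX_b$, summed over the children of $k$ in $T$, is bounded.

Compare $\Lambda$ with $I(l,s,y)=l/L_k-s-\varepsilon W(y)$. Distinct pairs $(l,s)$ give values of $l/L_k-s$ at least $1/L_k$ apart. So for small $\varepsilon>0$, the map $I$ is injective with uniformly separated values. A difference quotient of $\Lambda$ with respect to $I$ is $\gamma_{l,s}+O(\varepsilon)$ when the pairs $(l,s)$ agree, and $1+O(\varepsilon)$ otherwise.

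Lemma 2 now gives an analytic link with positive derivative and $F_k(I)=\sigma(\Lambda)$. This is (T1), with coefficient $1$ on each parent outside $T$ and $\varepsilon w_{ka}$ on each parent inside. There are finitely many pairs $(\mathcal G',k)$, so one $\varepsilon$ serves for all. □

### E. Proof of Theorem 4

Write $\mu=\mu_i$, and let $U$ be its range, a countable set. Fix a candidate parent set $S$ not containing $i$. For $u\in U$, define
$$w_j(s,u)=\sum_{x:\ x_i=j,\ x_S=s,\ \mu(x)=u}\ \prod_{v\ne i}f_v(x).$$
This is the joint law of $(X_S,\mu)$ when $X_i$ is set to $j$ by intervention. The parents of $i$ are unaffected, so
$$\sum_sw_j(s,u)=\mathbb P(\mu=u)\quad\text{for all }j.\tag{13}$$
In $\mathcal M_\lambda$, we have $\mathbb P(X_i=j,X_S=s)=\lambda^jM_j(s,\lambda)/j!$, where
$$M_j(s,\lambda)=\sum_{u\in U}u^je^{-\lambda u}w_j(s,u).$$
The series converges locally uniformly for $\operatorname{Re}\lambda>0$, so $M_j$ is analytic and positive on $(0,\infty)$.

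Let $E_S$ be the set of $\lambda$ for which $X_i$ is Poisson given every value of $X_S$. It is the common zero set of the functions $M_jM_{j+2}-M_{j+1}^2$, over all $j$ and $s$. As in [3] and [7], we use analyticity: either $E_S=(0,\infty)$, or $E_S$ has no accumulation point in $(0,\infty)$. If $U$ is finite, then $E_S$ is finite in the second case, since a nonzero finite sum of real exponentials has finitely many real zeros.

Suppose $E_S=(0,\infty)$. The conditional rate is then $\lambda c(s,\lambda)$, where $c=M_1/M_0$. Identifiability of Poisson mixtures, as in Appendix VII-C, shows that $c(X_S,\lambda)$ and $\mu$ have the same law in $\mathcal M_\lambda$. Hence the continuous function $c(s,\cdot)$ takes values in the countable set $U$, and is a constant $c(s)$.

It follows that $M_j=c(s)^jM_0$ for all $\lambda$. Uniqueness of Laplace transforms gives $w_j(s,u)=(c(s)/u)^jw_0(s,u)$. Applying (13) for $j=0,1,2$ yields
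$$\sum_sw_0(s,u)\big(c(s)/u-1\big)^2=0.$$
Every configuration $x$ has $w_0(x_S,\mu(x))>0$, so $c(x_S)=\mu(x)$.

Let $E$ be the union of those $E_S$ that differ from $(0,\infty)$. There are finitely many of them. If $\lambda\notin E$ and an equivalent model has parent set $S$ at $i$, then $\lambda\in E_S$, so $E_S=(0,\infty)$. Its rate is therefore $\lambda\mu$. □

### F. Proof of Proposition 1

The local Markov property gives $D(\mathcal G;\mathbb P)=0$. Suppose $D(\mathcal H;\mathbb P)=0$. Along a minimizing sequence, the terms with $j=0$ force $a+\boldsymbol\alpha^\top s_{A_i}$ to converge to a finite limit for every $s$. Thus $(a,\boldsymbol\alpha)$ converges, and each $X_i$ with $i\in\mathcal Q$ is exactly log-linear Poisson given $X_{N_i}$.

Apply the chain rule in a topological order of $\mathcal H$. Give each ordinal node all its predecessors as parents, and each Poisson node the members of $A_i$ with nonzero coefficient. This is an equivalent monotone model. By Theorem 1, each $A_i$ contains the true parents of $i$.

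The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that an empirical distribution function has uniform error greater than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Enumerate the values of each subset of nodes, and apply it with $\epsilon=\tau/10$. With probability at least $1-2^{d+1}e^{-n\tau^2/50}$, every marginal point probability is estimated within $\tau/5$. Every $D(\mathcal H;\mathbb P)$ is then estimated within $2\tau/5$.

On this event, $\mathcal G$ has score at most $\tau(m+\frac25)$. A graph with $D(\mathcal H;\mathbb P)>0$ has score at least $\Delta-\frac25\tau\ge\tau(m+\frac35)$. A graph with $D(\mathcal H;\mathbb P)=0$ and an incorrect parent set at a Poisson node has score at least $\tau(m+1)$. This proves the bound, and the Borel–Cantelli lemma gives the last claim. □
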